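# Quadratic Memory is Unnecessary for On-line Identification of Linear Plants Without Persistent Excitation: Nearly Sharp Bounds on the Order of Continuous Identifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many states an on-line identifier needs to recover a minimal linear time-invariant plant, with unknown initial state, from every bounded noise-free trajectory that is interval exciting. The identifier may be nonlinear and time-varying, but its dynamics must be continuous. For a discrete-time single-input single-output plant of order $n$, with parameters in a known bounded set with nonempty interior, the least order is between $6n-4$ and $6n$. The lower bound also holds in continuous time, and shows that the identifier must contain a model of the unexciting input. The upper bound is an existence result based on Edwards' cell-like approximation theorem. Explicit identifiers that need no parameter bound have order $8n-1$ in discrete time and $8n+1$ in continuous time. They converge in finite time and do not drift under small persistent noise. For plants with $d$ inputs and outputs in total and lag $n$, the least order is asymptotic to $d^2n$ as $d$ and $n$ both grow, in both time domains.

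**Keywords:** System identification, Interval excitation, Persistent excitation, Minimal order, Dynamic regressor extension and mixing

## 1. Introduction and Problem Formulation

The gradient identifier of a single-input single-output (SISO) linear time-invariant (LTI) plant of order $n$ has $4n$ states. Half of them form the regressor and the other half hold the estimate. Its exponential convergence requires persistent excitation (PE) [6].

Korotina, Romero, Aranovskiy, Bobtsov and Ortega [1] showed that interval excitation (IE) is enough, and took the identification of LTI plants as their main application. Their estimator combines dynamic regressor extension and mixing (DREM) [2] with a nonlinear filter that generates a new linear regression equation (LRE). The IE assumption cannot be weakened, since it is equivalent to identifiability [3].

The estimators of [1, 3, 4] propagate a square matrix of the size of the regressor, and concurrent learning [5] stores a spanning set of regressors. All of them have order at least quadratic in $n$. This raises the question of what the removal of PE really costs.

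For unstructured regressors, quadratic lower bounds are known for the number of bits used by streaming regression [9] and for the dimension of a continuous state that reproduces ridge regression [10]. These bounds do not cover the regressors of an LTI plant, which are tied together by the dynamics. Fast least-squares algorithms [7, 8] exploit that structure to save memory, but they implement one particular estimate and give no limit on other identifiers. We know of no earlier lower bound, beyond the number of parameters, for the problem stated next.

We treat continuous time (CT) and discrete time (DT) together. The operator $\mathfrak d$ is the derivative in CT and the forward shift in DT. The plant is

$$
\mathfrak d[\xi_i]=\xi_{i+1}+a_iy+b_iu,\quad i=1,\dots,n,\qquad y=\xi_1,\quad \xi_{n+1}:=0, \tag{1}
$$

with $u\in\mathbb R^m$, $y\in\mathbb R^p$ and unknown initial state. In CT the input is piecewise continuous. Put

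$$
w:=\operatorname{col}(y,u),\quad d:=m+p,\quad q:=dn,\quad \theta:=[a_1\ b_1\ \cdots\ a_n\ b_n]\in\mathbb R^{p\times q},
$$

$$
A(z):=z^nI-\sum_i a_iz^{n-i},\qquad B(z):=\sum_i b_iz^{n-i},\qquad R_\theta:=[A\ \ {-B}].
$$

The plant is *minimal* if $R_\theta(z)$ has full row rank for all $z\in\mathbb C$. We say that $\theta$ *generates* $w$ if (1) holds for some initial state. For sequences, and for smooth CT signals, this means $R_\theta(\mathfrak d)w=0$. A trajectory is *IE* if exactly one $\theta\in\mathbb R^{p\times q}$ generates it. Lemma 1 shows that this agrees with the usual notion.

**Definition 1.** An *identifier of order $N$* is a system

$$
\mathfrak d[x]=f(t,x,w),\quad x(0)=x_0\in\mathbb R^N,\qquad \hat\theta=h(t,x), \tag{2}
$$

with $f$ continuous and $h$ arbitrary. In CT we also require that $f$ be locally Lipschitz in $x$ and that solutions exist for all $t\ge0$.

The identifier is *consistent on $\Theta$* if $\hat\theta\to\theta$ along every bounded IE trajectory of every minimal plant $\theta\in\Theta$. The least order of a consistent identifier is $N^\star(\Theta)$. We always assume that $\Theta$ has nonempty interior.

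Continuity prevents the encoding of several numbers in the digits of one. The same requirement is used in [10, 11].

The contributions are the following.

- **C1.** For SISO plants, $N^\star\ge 6n-4$ in CT and in DT. In DT with $\Theta$ bounded, $N^\star\le 6n$. The latter bound is not constructive.
- **C2.** For all $m$ and $p$, in CT and in DT,
$$
(d-1)q-(m-1)^2\ \le\ N^\star\ \le\ (d+2)q+d^2+1 .
$$
- **C3.** The upper bound in C2 is attained by an explicit identifier that needs no bound on $\theta$ and converges in finite time. Along each bounded IE trajectory, its error under small persistent noise is at most proportional to the noise amplitude. For SISO plants we obtain explicit identifiers of order $8n+1$ in CT and $8n-1$ in DT.

Section 2 collects the tools. Section 3 proves C1, and Section 4 comments on it. Sections 5 and 6 prove C2 and C3, and Section 7 lists open questions. Acronyms are collected in the Appendix.

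**Notation.** We write $|\cdot|$ for the Euclidean norm, $(c)_+:=\max\{c,0\}$, and $\operatorname{adj}$ for the adjugate. Time is $t$, or $k$ when only DT is meant. A superscript $+$ denotes the next value of a DT variable.

## 2. Background Material

We first write the plant as an LRE that includes the effect of the initial state. For $i=1,\dots,n$ define

$$
\begin{aligned}
\dot s&=-s, &\dot\zeta_i&=-i\zeta_i+w &&\text{in CT},\\
s^+&=s/2, &\zeta_i^+&=2^{-i}\zeta_i+w &&\text{in DT},
\end{aligned} \tag{3}
$$

with $s(0)=1$ and $\zeta_i(0)=0$. Let $\Omega:=\operatorname{col}(\zeta_1,\dots,\zeta_n,s,s^2,\dots,s^n)$.

**Lemma 1.** There is an affine bijection $(\theta,\xi(0))\mapsto\vartheta\in\mathbb R^{p\times(q+n)}$ under which (1) is equivalent to $y=\vartheta\Omega$. A trajectory is IE if and only if the Gram matrix of $\Omega$ on some finite interval is positive definite.

*Proof.* The Laplace or $z$-transform of (1) is $R_\theta W=P$ in CT and $R_\theta W=zP$ in DT, where $P(z)=\sum_i\xi_i(0)z^{n-i}$. Divide by the monic polynomial whose roots are the $n$ poles of the filters $\zeta_i$, and expand in partial fractions. This gives $y=\vartheta\Omega$. The first $q$ columns of $\vartheta$ correspond bijectively to $\theta$, and the others to $\xi(0)$.

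The signals $s,\dots,s^n$ are linearly independent. Hence $\theta$ is unique if and only if no nonzero vector is orthogonal to $\Omega$ at all times. The kernels of the Gram matrices decrease with time and therefore stabilize, which gives a finite interval. ∎

For a DT SISO plant we have $q=2n$ and

$$
y(k)=\theta\phi(k),\qquad \phi(k):=\operatorname{col}(w(k-1),\dots,w(k-n)),\qquad k\ge n .
$$

Here IE means that the vectors $\phi(k)$ span $\mathbb R^q$. The next lemma shows that they then do so within a single short window. It is a variant of Kronecker's theorem on Hankel determinants, related to the block structure of the Padé table [15].

**Lemma 2.** Along an IE trajectory of a minimal DT SISO plant, some $q$ consecutive regressors $\phi(k),\dots,\phi(k+q-1)$, $k\ge n$, are linearly independent.

*Proof.* Choose polynomials with $X_1A+X_2B=1$ and put $\ell:=X_1(\mathfrak d)u+X_2(\mathfrak d)y$. Then $u=A(\mathfrak d)\ell$ and $y=B(\mathfrak d)\ell$. Hence $\phi(k+n)$ is a fixed square matrix times $\operatorname{col}(\ell(k),\dots,\ell(k+q-1))$. By IE this matrix is nonsingular, and no nonzero polynomial of degree less than $q$ annihilates $\ell$.

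Suppose the claim fails. Then for each $k\ge0$ there is $P_k\ne0$, of degree less than $q$, such that $P_k(\mathfrak d)\ell$ vanishes on $\{k,\dots,k+q-1\}$.

Write $P_0=z^jP$ with $P(0)\neq0$. Let $\ell^*(t)$, $t\ge j$, be the solution of $P(\mathfrak d)\ell^*=0$ whose first $\deg P$ values are those of $\ell$. The two sequences cannot agree for all $t\geq j$, because $P_0$ does not annihilate $\ell$. Their first disagreement occurs at a time $\tau\ge j+q+\deg P$.

Let $M$ be the minimal annihilating polynomial of $\ell^*$ and $\nu$ its degree. It divides $P$, so $M(0)\ne0$. Put $k:=\tau-q-\nu+1>j$ and $Q:=P_k$.

At the $\nu$ times $k,\dots,\tau-q$, the sequence $Q(\mathfrak d)\ell$ involves only samples preceding $\tau$. Hence $Q(\mathfrak d)\ell^*$ vanishes at those times. This sequence is annihilated by $M$, so it vanishes identically. Therefore $M$ divides $Q$, and $\nu\le\deg Q\le q-1$.

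The time $\tau-\deg Q$ thus lies in $\{k,\dots,k+q-1\}$. At that time $Q(\mathfrak d)\ell$ equals the leading coefficient of $Q$ times $\ell(\tau)-\ell^*(\tau)$, which is nonzero. This is a contradiction. ∎

Besides invariance of domain and the Borsuk–Ulam theorem, we use two published results. A metric space has the *disjoint disks property* if any two continuous maps of the closed 2-disk into it can be approximated uniformly by continuous maps with disjoint images.

**Fact 1** (Edwards [12]; see [13, Section 24]). Let $E$ be a proper continuous map of $\mathbb R^N$, $N\ge5$, onto a closed subset $X$ of a Euclidean space. Suppose that every fiber of $E$ is cell-like, which is the case for compact convex sets. If $X$ has the disjoint disks property, then $X$ is homeomorphic to $\mathbb R^N$.

**Fact 2** (Forney [14]). Let a polynomial matrix have rows $W_i$ of degrees $n_i$. Suppose that it has full row rank at every $z\in\mathbb C$, and that its matrix of leading row coefficients has full row rank. Then every polynomial row in its rational row span is of the form $\sum_i\alpha_iW_i$ with polynomial $\alpha_i$, and has degree $\max_i(\deg\alpha_i+n_i)$.

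## 3. Main Result

**Proposition 1.** Consider SISO plants of order $n\ge1$.

- **F1.** In CT and in DT, every identifier that is consistent on $\Theta$ has order at least $6n-4$. This remains true if consistency is required only along exponentially decaying trajectories.
- **F2.** In DT with $\Theta$ bounded, there is a time-invariant identifier of order $6n$, with $f$ and $h$ continuous, that has the following properties along every IE trajectory of every minimal plant in $\Theta$. Its state is bounded, and $\hat\theta=\theta$ after finitely many steps. Moreover, for each $\varepsilon>0$ there are $\delta>0$ and $k^*$ such that measurement noise on $w$ of amplitude at most $\delta$ leaves $|\hat\theta(k)-\theta|\le\varepsilon$ for all $k\ge k^*$.

*Proof.* Steps (i)–(iii) prove F1, and steps (iv)–(vi) prove F2.

### (i) Trajectories shared by two plants

Let $\theta$ and $\theta'$ satisfy $b_1\ne b_1'$, and let their states satisfy $\xi_1=\xi_1'$ at some instant. By (1), their outputs remain equal under a common input if and only if

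$$
u=-\frac{\xi_2-\xi_2'+(a_1-a_1')y}{b_1-b_1'} . \tag{4}
$$

So exactly one *shared trajectory* starts from this pair of states. It is produced by an autonomous linear system on the $(2n-1)$-dimensional space $\{\xi_1=\xi_1'\}$, namely the zero dynamics of the difference of the two plants. The matrix $\Gamma(\theta,\theta')$ of this system depends continuously on $(\theta,\theta')$.

### (ii) A family of unexciting trajectories

Put $T:=3n$. For $\pi=(\lambda_j,g_j,c_j)_{j=1}^{2n-1}$, with distinct real $\lambda_j$ and nonzero $c_j$, define

$$
w_\pi(t):=\sum_{j=1}^{2n-1}c_j\begin{bmatrix}g_j\\1\end{bmatrix}e_j(t),\qquad
e_j(t):=\begin{cases}e^{\lambda_j(t-T)},\quad \lambda_j<0,&\text{in CT},\\ \lambda_j^{t-T},\quad 0<\lambda_j<1,&\text{in DT}.\end{cases}
$$

The exponentials are linearly independent on any CT interval and on any $2n-1$ consecutive DT instants. Hence $\theta$ generates $w_\pi$ on $[0,T)$, or on $[T,\infty)$, if and only if it belongs to

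$$
L(\pi):=\{\theta:\ B(\lambda_j)=g_jA(\lambda_j)\ \text{for all }j\}.
$$

Since (1) is observable, either part of $w_\pi$ then determines the plant state at time $T$. We denote this state by $\xi(\theta,\pi)$.

Fix a minimal plant $\theta^0$ in the interior of $\Theta$, with polynomials $A^0$ and $B^0$. Define $\pi^0$ by choosing $\lambda_j$ that are not roots of $A^0$, and setting $g_j=B^0(\lambda_j)/A^0(\lambda_j)$ and $c_j=1$.

By coprimeness, $(\tilde A,\tilde B)\mapsto A^0\tilde B-\tilde AB^0$ is a bijection from pairs of polynomials of degree less than $n$ onto polynomials of degree less than $2n$. The plant $(A^0+\tilde A,B^0+\tilde B)$ lies in $L(\pi^0)$ exactly when

$$
A^0\tilde B-\tilde AB^0=\tilde b_1\prod_j(z-\lambda_j).
$$

Thus $L(\pi^0)$ is a line parameterized by $b_1$. In other words, its defining equations together with a prescribed value of $b_1$ form a nonsingular linear system. The same is then true for $\pi$ near $\pi^0$, and $L(\pi)$ varies continuously.

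Choose $\theta^1\in L(\pi^0)$ close to $\theta^0$ and different from it. Each mode of $w_{\pi^0}$ is a trajectory shared by $\theta^0$ and $\theta^1$. Hence the $2n-1$ eigenvalues of $\Gamma(\theta^0,\theta^1)$ are the $\lambda_j$, and they are stable.

Choose disjoint open balls $\mathcal N_0\ni\theta^0$ and $\mathcal N_1\ni\theta^1$ of minimal plants in $\Theta$. Take them so small that $b_1\ne b_1'$ and $\Gamma(\theta,\theta')$ is stable on $\mathcal N_0\times\mathcal N_1$.

Finally, let $\Pi$ be a small neighborhood of $\pi^0$ within the hypersurface on which $y(T)=\sum_jg_jc_j$ keeps its value at $\pi^0$. It is a manifold of dimension $3(2n-1)-1=6n-4$. If it is small enough, distinct points of $\Pi$ give distinct signals on $[T,\infty)$, and each line $L(\pi)$ meets both balls.

### (iii) The identifier must distinguish all members of the family

Let $F(\pi)$ be the state $x(T)$ of a consistent identifier driven by $w_\pi$. The map $F:\Pi\to\mathbb R^N$ is continuous. We show that it is injective. Invariance of domain then gives $N\ge6n-4$.

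Suppose that $F(\pi)=F(\pi')$ with $\pi\ne\pi'$, and consider

$$
J:=\{\theta\in L(\pi)\cap L(\pi'):\ \xi(\theta,\pi)=\xi(\theta,\pi')\}.
$$

Two points of $J$ would have different values of $b_1$. By step (i), $w_\pi$ and $w_{\pi'}$ would then agree on $[T,\infty)$. So $J$ has at most one point, and we can choose

$$
\theta\in (L(\pi)\cap\mathcal N_0)\setminus J,\qquad \theta'\in (L(\pi')\cap\mathcal N_1)\setminus J .
$$

The states $\xi(\theta,\pi)$ and $\xi(\theta',\pi')$ have the same first component, by the definition of $\Pi$. Let $\bar w$ be the shared trajectory that starts from them at time $T$. It decays exponentially.

Let $w$ equal $w_\pi$ before $T$ and $\bar w$ from $T$ on. Define $w'$ in the same way from $w_{\pi'}$. Then $\theta$ generates $w$, and $\theta'$ generates $w'$.

We claim that $w$ is IE. Suppose that some $\tilde\theta\ne\theta$ also generates it. Then $\tilde\theta\in L(\pi)$, so $\tilde b_1\ne b_1$, and the state of $\tilde\theta$ at time $T$ is $\xi(\tilde\theta,\pi)$. Both $\bar w$ and $w_\pi$ are then trajectories shared by $\theta$ and $\tilde\theta$ from the same pair of states. By step (i), $\bar w=w_\pi$ on $[T,\infty)$.

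But $\theta'$ generates $\bar w$ from the state $\xi(\theta',\pi')$. It follows that $\theta'\in L(\pi)$ and $\xi(\theta',\pi)=\xi(\theta',\pi')$. This says $\theta'\in J$, contrary to our choice. The same argument shows that $w'$ is IE.

Along $w$ and $w'$ the identifier has the same state at time $T$ and the same input afterwards. Its estimates therefore coincide from $T$ on, and cannot converge to both $\theta$ and $\theta'$. This proves F1.

### (iv) A state space for F2

Put $r:=3n-1$. At time $k$, the *window* is

$$
v:=(w(k-r),\dots,w(k-1))\in\mathbb R^{6n-2}.
$$

It determines the $2n$ regressors $\phi(k-2n+1),\dots,\phi(k)$. Let $\Delta(v)$ be their determinant, and write $\phi(v)$ for the last of them. We say that $v$ *obeys* $\theta$ if $y(j)=\theta\phi(j)$ for $j=k-2n+1,\dots,k-1$.

Let $\psi\in\mathbb R^{4n-1}$ consist of the $r$ inputs and the $n$ oldest outputs in the window. For given $(\theta,\psi)$ there is exactly one window $v(\theta,\psi)$ that extends $\psi$ and obeys $\theta$. It is polynomial in $(\theta,\psi)$.

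Let $K$ be a closed ball containing $\Theta$. On

$$
\mathbb R^{6n}=\{(\theta,\psi,\Phi)\}=\mathbb R^{2n}\times\mathbb R^{4n-1}\times\mathbb R
$$

define

$$
E(\theta,\psi,\Phi):=\big(v(\theta,\psi),\ \Phi,\ \varrho,\ \varrho\theta\big),\qquad \varrho:=|\Phi|+\operatorname{dist}(\theta,K). \tag{5}
$$

Let $X:=E(\mathbb R^{6n})$. The scalar $\Phi$ will measure the excitation seen so far. When $\Phi=0$ and $\theta\in K$, the point $E(\theta,\psi,\Phi)$ records only the window. When $\Phi\neq0$, it also records $\theta$.

The map $E$ is continuous. It is proper, because a bound on $E$ bounds $\psi$, $\Phi$ and $\operatorname{dist}(\theta,K)$. Thus $X$ is closed. On $\{\varrho>0\}$, $E$ is a homeomorphism onto a relatively open subset of $X$. Every other fiber has the form

$$
\{\theta\in K:\ v\text{ obeys }\theta\}\times\{\psi\}\times\{0\}, \tag{6}
$$

which is compact and convex.

### (v) The space $X$ is homeomorphic to $\mathbb R^{6n}$

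By Fact 1, it suffices to check the disjoint disks property.

First, any continuous map $g$ of the disk into $X$ is uniformly approximable by maps $E\circ G$ with $G$ piecewise affine. To see this, fix $\varepsilon>0$. For $\chi\in X$, choose a convex open neighborhood $U_\chi$ of the fiber over $\chi$ that $E$ maps into the $\varepsilon$-ball about $\chi$. By properness, $U_\chi$ contains the preimage of a smaller open ball about $\chi$.

Triangulate the disk so finely that $g$ maps each triangle into one of these smaller balls. At each vertex, let $G$ be any preimage of the value of $g$, and extend $G$ affinely. By convexity, each triangle is mapped into the corresponding $U_\chi$. Hence $|E\circ G-g|\le2\varepsilon$.

Now let $G_1$ and $G_2$ be such approximate lifts of two maps. Perturb $G_1$ so that none of its vertices has $\Phi=0$. Its image then meets $\{\Phi=0\}$ in finitely many segments or points.

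By (6), a nontrivial fiber lies in $\{\Phi=0\}$ and extends only in the $2n$ directions of $\theta$. Therefore the union of all fibers that meet the image of $G_1$ is contained in finitely many affine subspaces of dimension at most $2n+1$.

Since $2+(2n+1)<6n$, a generic small perturbation of the vertices of $G_2$ makes its image avoid these subspaces. The maps $E\circ G_1$ and $E\circ G_2$ then have disjoint images, as required.

### (vi) The dynamics

We define the update on a closed subset of $X\times\mathbb R^2$.

Given $(\theta,\psi,\Phi)$ and an input $u$, let $v=v(\theta,\psi)$. Form $v^+$ by deleting the oldest sample of $v$ and appending the sample with input $u$ and output $\theta\phi(v)$. The window $v^+$ obeys $\theta$. Let $\psi^+$ be its $\psi$-part, and put

$$
\mathcal F(\theta,\psi,\Phi,y,u):=\big(\theta,\ \mu(\Phi)\psi^+,\ \min\{2,\,2\Phi+|\Delta(v)|\}\big), \tag{7}
$$

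where $\mu(\Phi):=\min\{1,(2-2\Phi)_+\}$. We use this continuous map on the closed set

$$
\mathcal D:=\{\theta\in K,\ 0\le\Phi\le\tfrac12,\ y=\theta\phi(v)\}\ \cup\ \{\Phi\ge\tfrac12\}.
$$

We claim that on $\mathcal D$ the value of $E\circ\mathcal F$ depends only on $(E(\theta,\psi,\Phi),y,u)$. This needs checking only for $\Phi=0$.

- If $\Delta(v)\ne0$, the $2n-1$ equations in the window and the new equation $y=\theta\phi(v)$ determine $\theta$.
- If $\Delta(v)=0$, the value is $(v^+,0,0,0)$, and $v^+$ is determined by $v$ and $(y,u)$.

The map $E\times\mathrm{id}$ is proper. It therefore maps $\mathcal D$ onto a closed set, and its restriction to $\mathcal D$ is a quotient map. So (7) induces a continuous map from this closed set into $X$.

The half-space $\Phi<0$ is used to fill the first window. At time $k<r$, the state is the image under $E$ of the point with $\Phi=k-r$ whose other coordinates list $w(0),\dots,w(k-1)$, followed by zeros.

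- On each hyperplane $\Phi=k-r\le-2$, the update writes the new sample in its place and adds one to $\Phi$.
- On the hyperplane $\Phi=-1$, it completes the window $v$ and returns $(v,0,0,0)$. We define it only when $v$ obeys some $\theta\in K$. This is a closed condition, and it ensures that the value lies in $X$.

These finitely many closed domains are disjoint from one another and from the previous one. Identify $X$ with $\mathbb R^{6n}$ by step (v). Tietze's theorem extends the update to a continuous map $f:\mathbb R^{6n}\times\mathbb R^2\to\mathbb R^{6n}$. The output $h:=\min\{1,(\Phi)_+\}\,\theta$ is continuous and constant on the fibers of $E$, so it is continuous on $X$.

Consider an IE trajectory of a minimal plant $\theta\in\Theta$. At time $r$ the state is $E(\theta,\psi,0)$, with the true $\theta$ and the true window. While $\Phi\le\frac12$ we have $\mu(\Phi)=1$, so the stored window is the true one. Hence the run stays in $\mathcal D$, and its $\theta$-component never changes.

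By Lemma 2, $\Phi$ becomes positive. It then at least doubles at each step until it equals $2$. From then on $\hat\theta=\theta$, and one step later the state is constant.

Finally, let $k^*$ be a time at which $\Phi=2$. The state $x(k^*)$ depends continuously on the measurements. Under small enough noise it therefore lies in the open set $\{\Phi>1\}$, with $\theta$-component within $\varepsilon$ of the true value. By (7), this set is invariant and the $\theta$-component is constant on it, whatever the later measurements. This proves F2. ∎

## 4. Discussion

- For $n\ge3$ we have $6n-4>4n$. No change of adaptation law can therefore make an identifier with the order of the gradient scheme consistent under IE. In DT with bounded parameters, half as many states again are enough.

- Step (iii) is an internal model principle for identification. Locally, the state $x(T)$ and the output $y(T)$ determine the $2n-1$ modes of the input, their $2n-1$ amplitudes, and the $2n-1$ values of the transfer function at those modes. The identifier must keep all of this because a later switch of the input may be the only source of excitation.

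- The inputs used for the lower bound are sums of decaying real exponentials with one switch. Sums of this kind are the test inputs of [1]. The set $\Theta$ may be an arbitrarily small ball of stable plants, so prior knowledge of that kind does not reduce the order.

- Storing a window and an estimate separately takes about $8n$ numbers, as in Section 6. Once the estimate is available, $2n-1$ of the samples are redundant. A continuous system cannot simply switch between the two descriptions, because the excitation may be arbitrarily weak. Step (v) shows that both descriptions, and the passage between them, fit in $\mathbb R^{6n}$.

- The doubling of $\Phi$ in (7) is a DT counterpart of the energy pumping in [1].

- F2 determines the minimal order up to four states, but it does not give a practical algorithm. Fact 1 provides no formula for the coordinates, and we do not claim that $f$ is Lipschitz. As in [1], all identifiers in this paper start from a prescribed state.

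## 5. Application to Multivariable Plants

We first give an explicit identifier. The method is the displacement structure that underlies fast least squares [7, 8]: the Gram matrix is recovered from a few of its correlations. Integrable weights have been used to obtain robustness in [3].

Let $\mathcal I[g]$ denote $\int_0^t sg$ in CT and $\sum_{j<k}s(j)g(j)$ in DT. The state consists of the filters (3) and

$$
C_i:=\mathcal I[\zeta_iw^\top],\qquad D_i:=\mathcal I[s^iw],\qquad i=1,\dots,n .
$$

In DT we add $C_0:=\mathcal I[ww^\top]$.

**Proposition 2.** This system has order $(d+2)q+1$ in CT and at most $(d+2)q+d^2+1$ in DT. The matrices $\Psi:=\mathcal I[\Omega\Omega^\top]$ and $Z:=\mathcal I[y\Omega^\top]$ are polynomial functions of its state. Put

$$
\hat\vartheta:=\frac{Z\operatorname{adj}\Psi}{\max\{\det\Psi,\ s\}},
$$

and recover $\hat\theta$ by the affine map of Lemma 1. Along every bounded IE trajectory of every plant (1), the following hold.

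- **P1.** The state is bounded, and $\hat\theta=\theta$ from some time $t^*$ on.
- **P2.** There are $c,\delta^*>0$, depending on the trajectory, such that measurement noise on $w$ of amplitude $\delta\le\delta^*$ gives $|\hat\theta(t)-\theta|\le c\delta$ for all $t\ge t^*$.

*Proof.* The entries of $Z$ are among those of $C_i$ and $D_i$. In CT, differentiating $s\zeta_i\zeta_j^\top$, $s^{j+1}\zeta_i$ and $s^{1+i+j}$ gives

$$
\begin{aligned}
(1+i+j)\,\mathcal I[\zeta_i\zeta_j^\top]&=C_i+C_j^\top-s\zeta_i\zeta_j^\top,\\
(1+i+j)\,\mathcal I[s^j\zeta_i]&=D_j-s^{j+1}\zeta_i,\\
(1+i+j)\,\mathcal I[s^{i+j}]&=1-s^{1+i+j}.
\end{aligned}
$$

In DT, summing the increments of the same quantities gives

$$
\begin{aligned}
(2-2^{-i-j})\,\mathcal I[\zeta_i\zeta_j^\top]&=2^{-i}C_i+2^{-j}C_j^\top+C_0-2s\zeta_i\zeta_j^\top,\\
(2-2^{-i-j})\,\mathcal I[s^j\zeta_i]&=2^{-j}D_j-2s^{j+1}\zeta_i,\\
(2-2^{-i-j})\,\mathcal I[s^{i+j}]&=2-2s^{1+i+j}.
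\end{aligned}
$$

These identities give every block of $\Psi$, and they hold for arbitrary measured signals.

The state is bounded because the filters are stable and $s$ is integrable. By Lemma 1, $Z=\vartheta\Psi$, and $\det\Psi$ is nondecreasing and eventually positive. Choose $t^*$ with $\det\Psi(t^*)\ge2s(t^*)$. This proves P1.

Noise of amplitude $\delta\le1$ changes $\Psi$ and $Z$ by $O(\delta)$, uniformly in time. For small $\delta$, the perturbed determinant exceeds $s(t^*)$ for all $t\ge t^*$. The estimate is then $Z\Psi^{-1}$, evaluated at the perturbed matrices. This expression is Lipschitz on bounded sets on which the determinant is bounded away from zero, which proves P2. ∎

The next result shows that, when $d$ and $n$ are large, no continuous identifier is much smaller.

**Proposition 3.** In CT and in DT,

$$
N^\star(\Theta)\ \ge\ pq+(m-1)(q-m+1)=(d-1)q-(m-1)^2 .
$$

With Proposition 2, this gives

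$$
1-\frac1d-\frac1n\ \le\ \frac{N^\star(\Theta)}{d^2n}\ \le\ 1+\frac2d+\frac2n .
$$

*Proof.* We construct trajectories of compact support whose generating plants are prescribed, and then apply the Borsuk–Ulam theorem.

*(i) Regular pairs.* Identify rows in $\mathbb R^q$ with polynomial rows of length $d$ and degree less than $n$, so that $R_\theta=[z^nI\ \ 0]-\theta(z)$. Let $U$ be a $j\times q$ matrix, $0\le j\le m-1$. Call $(\theta,U)$ *regular* if

$$
W:=\begin{bmatrix}R_\theta\\U(z)\end{bmatrix}
$$

satisfies the hypotheses of Fact 2, with $p$ rows of degree $n$ and $j$ rows of degree $n-1$. In that case $\theta$ is minimal.

Regularity fails exactly when the homogenized matrix loses rank at some point of the complex projective line. This is an algebraic condition on $(\theta,U)$. It does not hold identically, as is shown by the matrix with rows $z^{n_i}\mathbf e_i^\top-\mathbf e_{i+1}^\top$, where the $\mathbf e_i$ are coordinate vectors and the $n_i$ are the prescribed degrees. Regular pairs are therefore open and dense.

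*(ii) Bursts.* For each choice of $p+j+1$ columns of $W$, form the vector of signed maximal minors, with zeros in the other positions. These polynomial vectors $V_l$ depend continuously on $(\theta,U)$. For a regular pair they span the rational kernel of $W$.

Let $\beta$ be a unit pulse in DT and a smooth nonzero bump in CT. The *burst of $(\theta,U)$* is the sum of the signals $V_l(\mathfrak d)\beta$, translated by fixed, widely separated positive times.

A plant $\tilde\theta$ generates this burst if and only if $R_{\tilde\theta}V_l=0$ for all $l$. By Fact 2, this holds if and only if every row of $\tilde\theta-\theta$ lies in the row space of $U$. Such a plant is at rest before and after the burst, so bursts can be concatenated. For $j=0$ the burst is IE.

*(iii) An antipodal pair.* Fix a regular pair $(\theta^0,U^0)$ with $j=m-1$ and $\theta^0$ in the interior of $\Theta$. Let $\eta$ range over $\mathbb R^{p\times q}$. Let $\gamma$ range over the $(m-1)\times q$ matrices whose rows are orthogonal to those of $U^0$. The pairs $(\eta,\gamma)$ form a space of dimension $pq+(m-1)(q-m+1)$.

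To each point of a small sphere in this space, assign the following history: the burst of $(\theta^0+\eta,U^0+\gamma)$, followed by $|\eta|$ times the burst of $\theta^0+\eta$ with $j=0$. The identifier state at a fixed time after both bursts is continuous on the sphere. If $N$ is smaller than the stated bound, two antipodal points give the same state.

If $\eta\ne0$, continue both histories by zero. This gives IE trajectories of the distinct plants $\theta^0\pm\eta$ with the same estimates, which contradicts consistency.

If $\eta=0$, then $m\ge2$, and the row spaces $\mathcal U_\pm$ of $U^0\pm\gamma$ are distinct and have equal dimension. Before choosing the sphere, fix a small nonzero row $\rho^0$ in the row space of $U^0$. It is chosen so that $\theta^0\pm\mathbf e_1\rho^0$ are minimal plants in the interior of $\Theta$. The pair $(\theta^0+\mathbf e_1\rho^0,2\rho^0)$ is regular, since its matrix is obtained from that of $(\theta^0,U^0)$ by constant row operations and deletion of rows.

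If the sphere is small enough, we can choose

$$
\rho_+\in\mathcal U_+\setminus\mathcal U_-\ \text{ near }\rho^0,\qquad \rho_-\in\mathcal U_-\setminus\mathcal U_+\ \text{ near }-\rho^0 .
$$

Put $\theta_\pm:=\theta^0+\mathbf e_1\rho_\pm$. Continue both histories with the burst of the regular pair $(\theta_+,\rho_+-\rho_-)$.

The distinct plants $\theta_+$ and $\theta_-$ generate the two resulting trajectories. Both trajectories are IE, because $\rho_+-\rho_-$ belongs to neither $\mathcal U_+$ nor $\mathcal U_-$. The estimates again coincide, which contradicts consistency. ∎

## 6. An Explicit Discrete-time LRE Generator

The weight $s$ in Proposition 2 discounts late excitation. For DT SISO plants, Lemma 2 gives a DREM identifier without this drawback. It also needs no small-step approximation, unlike the DT generator of [1].

At time $k\ge3n-1$, store the window $v$ of Section 3. With the new sample, form

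$$
H:=[\phi(k-2n+1)\ \cdots\ \phi(k)],\qquad \Delta:=\det H,
$$

$$
\mathcal Y:=[y(k-2n+1)\ \cdots\ y(k)]\operatorname{adj}H .
$$

Without noise, $\mathcal Y=\Delta\theta$. Starting from $\Phi=0$ and $Y=0$ at $k=3n-1$, set

$$
\Phi^+=\max\{\Phi,|\Delta|\},\qquad Y^+=Y+\frac{(\Delta^2-\Phi^2)_+}{\Delta}\,\mathcal Y . \tag{8}
$$

The fraction is taken to be zero when $\Delta=0$. Its modulus is at most $|\Delta|$, so the update is continuous. The estimate is $\hat\theta:=Y/\Phi^2$ when $\Phi>0$, and zero otherwise.

**Proposition 4.** The identifier (8) has order $8n-1$. Along every IE trajectory of a minimal DT SISO plant, $\hat\theta=\theta$ after finitely many steps. For arbitrary noisy measurements, put $e:=\mathcal Y-\Delta\theta$. Whenever $\Phi(k)>0$,

$$
|\hat\theta(k)-\theta|\ \le\ \frac{2\max_{j<k}|e(j)|}{\max_{j<k}|\Delta(j)|}, \tag{9}
$$

where the maxima are over $j\ge3n-1$.

*Proof.* The order is $(6n-2)+1+2n$. Let $\kappa$ be the fraction in (8). Then

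$$
\kappa\Delta=(\Phi^+)^2-\Phi^2,\qquad |\kappa|\le2(\Phi^+-\Phi).
$$

The first identity shows that each step adds $\kappa e$ to $Y-\Phi^2\theta$. Summing the second gives $|Y-\Phi^2\theta|\le2\Phi\max|e|$, which is (9). Without noise $e=0$, and $\Phi$ becomes positive by Lemma 2. ∎

Along a bounded IE trajectory, noise of amplitude $\delta$ gives $e=O(\delta)$ and changes $\Delta$ by $O(\delta)$. For small $\delta$, the error after the best window is therefore $O(\delta)$. This bound holds however long the noise persists after the input has died out.

## 7. Conclusions and Future Research

Continuous on-line identification of LTI plants under IE requires a number of states that is linear in the lag. When the lag and the number of measured channels both grow, it is asymptotic to the lag times the square of the number of channels. For DT SISO plants with a known parameter bound, the least order is $6n$ up to four states.

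Three questions remain open for SISO plants.

1. In CT we have only $6n-4\le N^\star\le8n+1$.
2. In DT without a parameter bound we have only $6n-4\le N^\star\le8n-1$.
3. We do not know whether order $6n+O(1)$ can be reached with Lipschitz or polynomial dynamics.

## Appendix. List of Acronyms

| Acronym | Meaning |
|---|---|
| CT | Continuous time |
| DREM | Dynamic regressor extension and mixing |
| DT | Discrete time |
| IE | Interval excitation, interval exciting |
| LRE | Linear regression equation |
| LTI | Linear time-invariant |
| PE | Persistent excitation |
| SISO | Single-input single-output |
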